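# How Linear Are Datamodels in High Dimensions?

Claude

*Autonomous unpublished manuscript*

## Abstract

A datamodel predicts the output of a learning algorithm from the subset of examples on which it is trained. Linear datamodels work well in practice even when half of the data is removed. Guarantees for influence functions and Newton steps do not explain this, because they need the dimension $p$ or the number of removed examples to be small relative to the sample size $n$.

We introduce a convex program, built from the training set alone, that describes retraining on a random constant fraction of the data. For ridge-regularized generalized linear models with $p$ proportional to $n$, its solution gives the optimal linear datamodel with vanishing error, without fitting a model on any subset.

The same solution determines the whole Fourier spectrum of a test prediction through an explicit branching process. This gives the exact asymptotic error of the best datamodel of every degree. The results are conditional on the training set, and they need neither Gaussian features nor a model for the labels. For ridge regression with concentrated quadratic forms, the spectrum is geometric, and the linear $R^2$ equals the out-of-bag error of the bagged predictor divided by that of a single predictor.

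## 1. Introduction

Valuing a dataset, tracing a wrong prediction to its cause, and choosing what to train on all require knowing how a model would change if its training set changed. Retraining for every such question is too expensive. Data attribution methods therefore replace the learning algorithm by a simple function of the training subset.

Ilyas et al. (2022) found that a *linear* function of the inclusion indicators predicts the outcome of retraining surprisingly well, and they asked why. Linear prediction on random subsets has since become a standard benchmark for attribution methods (Park et al., 2023). Saunshi et al. (2023) showed that the error of the best linear datamodel is the Fourier weight of the retraining map above degree one. This leaves the problem of determining that weight for a given learner.

Perturbation theory solves the problem when the model barely moves. As Section 4 explains, it does not apply when the dimension and the number of removed examples are both of order $n$. This leads to the following question:

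**How accurate is the best linear datamodel in high dimensions, and what are its coefficients?**

We answer it for ridge-regularized generalized linear models with smooth convex losses. Our contributions are as follows.

1. We define a convex program that depends only on the training set. It recovers the mean, the Gaussian law and the optimal linear datamodel of a test prediction under subsampling.

2. We determine the Fourier weight at every degree, in terms of a branching process whose types are the training examples.

3. We use these results to explain when linearity holds:

   (a) The linear $R^2$ is bounded on both sides by how consistent each example's loss derivative is across training subsets.

   (b) No Lipschitz transformation of the prediction, such as a probability or a loss, is asymptotically more linear than the prediction itself.

   (c) For ridge regression, one ratio of out-of-bag errors determines the spectrum.

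The results are asymptotic. They do not cover non-smooth losses or the training of deep networks.

## 2. Our framework

### 2.1 General framework of datamodeling

Let $\mathcal D=\{(x_j,y_j)\}_{j\le n}$ be a training set with $x_j\in\mathbb R^p$. A subset is encoded by $w\in\{0,1\}^n$, whose entries are independent Bernoulli$(\alpha)$ for a fixed $\alpha\in(0,1)$. Put $\bar\alpha=\alpha(1-\alpha)$ and $\chi(t)=(t-\alpha)/\sqrt{\bar\alpha}$. Every function of the subset has an orthonormal expansion

$$f(w)=\sum_{A\subseteq[n]}\hat f(A)\prod_{j\in A}\chi(w_j).$$

**Definition 2.1 (Spectrum).** The weight of $f$ at degree $k$ is $W_k(f)=\sum_{|A|=k}\hat f(A)^2$. The *optimal linear datamodel* $f^{\le1}$ keeps the terms with $|A|\le1$.

The best datamodel of degree $K$ has mean squared error $\sum_{k>K}W_k(f)$. The best linear one therefore has $R^2=W_1(f)/\operatorname{Var}f$.

Let $D_jf$ be the value of $f$ at $w_j=1$ minus its value at $w_j=0$. Then $\hat f(\{j\})=\sqrt{\bar\alpha}\,\mathbb E_wD_jf$. For $\alpha=1/2$, the number $\mathbb E_wD_jf$ is the Banzhaf value of example $j$ (Wang and Jia, 2023).

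We call $(w,w')$ *$\rho$-correlated* if, independently for each $j$, $w'_j$ copies $w_j$ with probability $\rho$ and is redrawn otherwise. Write $\mathbb E_\rho$ for expectation over such a pair. Expanding both functions gives

$$\operatorname{Cov}_\rho(f,g):=\operatorname{Cov}(f(w),g(w'))=\sum_{A\ne\emptyset}\rho^{|A|}\hat f(A)\hat g(A)=\bar\alpha\int_0^\rho\mathbb E_t\langle Df(w),Dg(w')\rangle\,dt.\tag{1}$$

### 2.2 Regularized ERM in the proportional regime

For fixed $\lambda>0$ and $\ell_j(u)=\ell(y_j,u)$, we study regularized empirical risk minimization (ERM):

$$\hat\beta(w)=\arg\min_\beta\sum_{j=1}^nw_j\ell_j(x_j^\top\beta)+\frac\lambda2\|\beta\|^2,\qquad f_x(w)=x^\top\hat\beta(w).\tag{2}$$

We let $n\to\infty$, and both $p$ and the data distribution may depend on $n$. The guiding case has $p\asymp n$ and feature covariance of order $I/n$. One example then changes a test prediction by order $n^{-1/2}$, while redrawing the subset changes it by order one.

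### 2.3 The resampling program and its branching process

Let $\omega\sim\mathrm{Bernoulli}(\alpha)$ and $Z\sim N(0,1)$ be independent, and let $\mathsf E$ denote expectation over them. Let $H_r$ be the orthonormal Hermite polynomials. For $e\in L^2(\omega,Z)$, put

$$e[\epsilon,r]=\mathsf E[e\,\chi(\omega)^\epsilon H_r(Z)],\qquad\epsilon\in\{0,1\},\ r\ge0.$$

Let $\mathcal H$ be the subspace orthogonal to $1$ and $Z$.

**Definition 2.2 (Resampling program).** Over $\beta\in\mathbb R^p$, $B=[b_1,\dots,b_n]\in\mathbb R^{p\times n}$, $\sigma_j\in\mathbb R$ and $\delta_j\in\mathcal H$, minimize

$$\frac\lambda2\big(\|\beta\|^2+\|B\|_F^2\big)+\sum_j\mathsf E\big[\omega\,\ell_j(x_j^\top\beta+\sigma_jZ+\delta_j)\big]\tag{3}$$

subject to

$$\|\delta_j\|\le x_j^\top b_j,\qquad\Big(\sum_{k\ne j}(x_j^\top b_k)^2\Big)^{1/2}\le\sigma_j\qquad(j\le n).$$

The objective is convex and the constraints are second-order cones. The program treats $\hat\beta(w)$ as $\beta$ plus uncorrelated fluctuations along $b_1,\dots,b_n$. At $x_j$, the other examples contribute the Gaussian term $\sigma_jZ$, and example $j$ contributes $\delta_j$.

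A star denotes any feasible point whose objective is within $1$ of the infimum. Put

$$u_j^*=x_j^\top\beta^*+\sigma_j^*Z+\delta_j^*,\qquad a_j^*=-\omega\,\dot\ell_j(u_j^*).$$

Let $e_j^*$ be the projection of $a_j^*$ onto $\mathcal H$, scaled to norm one. If the projection is zero, take $e_j^*=\chi(\omega)$.

**Definition 2.3 (Branching process).** A vertex of type $j\in[n]$ draws $(\epsilon,r)$ with probability $e_j^*[\epsilon,r]^2$. It is *marked* if $\epsilon=1$, and it has $r$ children. Each child independently has type $k\ne j$ with probability proportional to $(x_j^\top b_k^*)^2$, or uniformly if these numbers all vanish. Let $N_j$ be the number of marked vertices in the tree grown from type $j$, with $N_j=\infty$ if the tree is infinite.

### 2.4 Notations

The matrix $X$ has rows $x_j^\top$. Dots denote derivatives. The symbol $\|\cdot\|$ is the Euclidean, operator or $L^2$ norm, as appropriate. The subscript $\setminus j$ means that $w_j$ is set to zero, or that row $j$ is deleted from $X$.

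The test point $x_0$ is an independent copy of $x_1$, and $\Sigma=\mathbb Ex_0x_0^\top$. Expectation over $x_0$ alone is $\mathbb E_0$. Variances and covariances are over subsets, with the data fixed. The symbols $o_P$ and $O_P$ refer to the draw of $\mathcal D$ and $x_0$. Constants $c,C>0$ depend only on $\alpha$, $\lambda$ and the constants in the assumptions.

## 3. Our contributions

### 3.1 Main assumptions

The first two assumptions concern the loss.

**Assumption A1 (Convexity).** For every $y$, the function $\ell(y,\cdot)$ is convex.

**Assumption A2 (Smoothness).** It is three times continuously differentiable, with $|\dot\ell|,|\ddot\ell|,|\dddot\ell|\le C_\ell$.

The next two concern the data.

**Assumption B1 (Moments).** The pairs $(x_j,y_j)$ are i.i.d., and $\mathbb E(x_1^\top v)^4\le C_X^4\|v\|^4/n^2$ for every $v$.

**Assumption B2 (Bounded design).** $\mathbb P(\|X\|\le C_X)\to1$.

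B1 implies $\|\Sigma\|\le C/n$. The labels may depend on the features in any way.

**Example 3.1 (Losses).** The logistic, pseudo-Huber and log-cosh losses satisfy A1–A2. Corollary 3.4 treats the squared loss.

**Example 3.2 (Features).** B1–B2 hold if $p=O(n)$ and $\sqrt n\,x_1$ has bounded sub-Gaussian norm (Vershynin, 2018, Chapter 4). This covers mixtures with bounded means and unequal bounded covariances. It also covers centered Lipschitz images of Gaussian vectors. The coordinates need not be independent.

### 3.2 Main theorems and their implications

We address two questions.

- $\mathcal Q_1$: Can the optimal linear datamodel be found without retraining?
- $\mathcal Q_2$: How much of the variance lies at each degree?

**Theorem 3.1 (Optimal datamodel).** Assume A1–A2 and B1–B2, and define

$$f_x^*(w)=x^\top\beta^*+\sum_je_j^*[1,0]\,(x^\top b_j^*)\,\chi(w_j).$$

Then

$$\mathbb E_0\mathbb E_w\big(f_{x_0}^*-f_{x_0}^{\le1}\big)^2=o_P(1).$$

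Moreover, given $\mathcal D$ and $x_0$, the law of $f_{x_0}(w)$ is within $o_P(1)$ of $N\big(x_0^\top\beta^*,\sum_j(x_0^\top b_j^*)^2\big)$ in 2-Wasserstein distance.

**Theorem 3.2 (Spectrum).** Under the same assumptions,

$$\mathbb E_0\sum_{k\ge1}\Big|W_k(f_{x_0})-\sum_j(x_0^\top b_j^*)^2\,\mathbb P(N_j=k)\Big|=o_P(1).$$

Both theorems are proved in Section A.5. They give the following answers.

- $\mathcal A_1$: One convex program yields a datamodel whose mean squared error is within $o_P(1)$ of the best linear one.
- $\mathcal A_2$: Choose a root type $j$ with probability proportional to $(x_0^\top b_j^*)^2$. When the variance does not vanish, its share at degree $k$ is asymptotically the probability that the tree has $k$ marked vertices.

To interpret the linear share, let $a_j^+(w)$ be $-\dot\ell_j(x_j^\top\hat\beta)$ evaluated with $w_j=1$. Define

$$\theta_j=\frac{(\mathbb E_wa_j^+)^2}{\mathbb E_w(a_j^+)^2}\in[0,1],$$

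with $0/0=1$. This is the uncentered correlation between the loss derivatives of example $j$ in two independent fits that both contain it.

**Corollary 3.3.** Assume A1–A2 and B1–B2.

(a) Up to additive $o_P(1)$ terms,

$$\sum_j(x_0^\top b_j^*)^2\,\frac{(1-\alpha)\theta_j}{1-\alpha\theta_j}\ \le\ W_1(f_{x_0})\ \le\ \sum_j(x_0^\top b_j^*)^2\,\theta_j.$$

(b) Uniformly over 1-Lipschitz functions $\phi$,

$$W_1(\phi\circ f_{x_0})\operatorname{Var}f_{x_0}\le W_1(f_{x_0})\operatorname{Var}(\phi\circ f_{x_0})+o_P(1).$$

For half-samples, part (a) places $R^2$ between weighted averages of $\theta_j/(2-\theta_j)$ and of $\theta_j$. Linear datamodels thus succeed to the extent that different fits agree on the residuals of the relevant examples. Part (b) supports the use of margins as the output to be modeled.

A closed form is available when quadratic forms concentrate.

**Assumption B3.** $\sup_{\|A\|\le1}\mathbb E|x_0^\top Ax_0-\operatorname{tr}(\Sigma A)|\to0$.

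With $h_j=x_j^\top\hat\beta_{\setminus j}$, the out-of-bag errors of the bagged predictor and of a single predictor are

$$\mathrm{Err}_\infty=\frac1n\sum_j(y_j-\mathbb E_wh_j)^2,\qquad\mathrm{Err}_1=\frac1n\sum_j\mathbb E_w(y_j-h_j)^2.$$

**Corollary 3.4 (Ridge regression).** Let $\ell(y,u)=(y-u)^2/2$. Assume B1–B3, $\mathbb Ey_1^4\le C$, $\mathbb Ey_1^2\ge c$ and $n\operatorname{tr}\Sigma^2\ge c$. Put $\theta=\mathrm{Err}_\infty/\mathrm{Err}_1$. For every fixed $k\ge1$,

$$\frac{\mathbb E_0W_k(f_{x_0})}{\mathbb E_0\operatorname{Var}f_{x_0}}=\theta(1-\theta)^{k-1}+o_P(1).$$

The denominator and $1-\theta$ are bounded away from zero with probability tending to one.

The fraction of variance missed by the linear datamodel is therefore the fraction of error removed by bagging. If bagging reduces the error by 10%, the linear datamodel explains 90% of the variance and the quadratic one explains 99%.

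### 3.3 Why leave-one-out effects are insufficient

A natural estimate of $\hat f(\{j\})$ averages $\sqrt{\bar\alpha}\,D_jf$ over $M$ independent subsets. This is an idealized ensemble of influence estimates. Even with exact leave-one-out effects and the exact intercept, Parseval's identity gives it an expected squared error of

$$\sum_{k\ge2}\Big(1+\frac kM\Big)W_k(f).$$

This is at least $1+2/M$ times the optimum. Corollary 3.4 shows that the optimum need not vanish, so a bounded ensemble does not in general attain it.

The optimal coefficients nevertheless have the form of a Newton step. Let $d_j=w_j\ddot\ell_j(x_j^\top\hat\beta)$, and let $\gamma_j$ be the mean leave-one-out leverage of example $j$. The proofs show that $\mathbb E_wD_j\hat\beta$ is asymptotically

$$(1+\gamma_j\bar d_j)\,(\mathbb E_wa_j^+)\,\big(\lambda I+X^\top\operatorname{diag}[\bar d]X\big)^{-1}x_j,\qquad\text{where}\quad\frac{\bar d_j}{1+\gamma_j\bar d_j}=\mathbb E_w\frac{d_j}{1+\gamma_jd_j}+o_P(1).$$

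When leverages vanish, $\bar d_j$ is the average curvature. In the proportional regime, the correct matrix is generally neither the Hessian of one fit nor the average Hessian.

## 4. Related work

### 4.1 Summary of existing results

Koh and Liang (2017) used influence functions to approximate the removal of one example. Koh et al. (2019) observed that these approximations also correlate well with the effects of large groups.

For $p\asymp n$, one Newton step is accurate for a single deletion (El Karoui et al., 2013; Rahnama Rad and Maleki, 2020). For Gaussian features, Zou et al. (2025) bound its error for $m$ deletions by $m^{3/2}n^{-1/2}$, up to logarithms. Our proof needs the $n^{-1/2}$ bound for $m=1$, and Lemma A.1 proves it under B1–B2.

For well-behaved logistic regression, Rubinstein and Hopkins (2025) obtain an average Newton error of order $mp/n^2$, up to logarithms. In their normalization the deletion effect itself has order $\sqrt{mp}/n$. These two orders coincide when $m\asymp p\asymp n$, so the quality of a datamodel then depends on constants. Theorems 3.1 and 3.2 determine those constants.

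### 4.2 Detailed comparison with Saunshi et al. (2023)

The Fourier formulation in Section 2.1 is due to Saunshi et al. They also estimate the linear residual by retraining on correlated subsets. Their results hold for any learner, including deep networks, and treat its spectrum as an unknown to be measured.

We restrict the learner and derive its spectrum from the training set. We also obtain the individual linear coefficients and identify the quantities $\theta_j$ that govern linearity.

### 4.3 Literature on subsampling in high dimensions

Limiting overlaps between subsampled estimators are known for ridge regression with linearly transformed independent coordinates (Patil et al., 2023). They are also known for M-estimators with Gaussian features and specified response models (Bellec and Koriyama, 2024; Koriyama et al., 2024; see also Clarté et al., 2024). Through (1), such formulas determine the test-averaged spectrum in those models, and special cases of Corollary 3.4 can be extracted in this way. Theorems 3.1 and 3.2 remove these distributional restrictions and resolve individual training and test points.

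Malzahn and Opper (2003) and Obuchi and Kabashima (2019) used replica and message-passing heuristics to approximate resampling averages on a fixed dataset. At $\rho=1$, Lemma A.4 proves relations of this kind. The effective curvature follows the adaptive mean-field construction of Opper and Winther (2001).

Hilbert-space convex programs have been used to solve scalar mean-field systems (Bellec and Koriyama, 2023). We know of no earlier dataset-dependent program like (3). Our normal approximation follows the covariance approach of Chatterjee (2009), and tree expansions are familiar from message passing (Bayati et al., 2015).

## References

- Bayati, M., Lelarge, M. and Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*
- Bellec, P. C. and Koriyama, T. (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv preprint.
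- Bellec, P. C. and Koriyama, T. (2024). Asymptotics of resampling without replacement in robust and logistic regression. arXiv preprint.
- Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields.*
- Clarté, L., Vandenbroucque, A., Dalle, G., Loureiro, B., Krzakala, F. and Zdeborová, L. (2024). Analysis of bootstrap and subsampling in high-dimensional regularized regression. *UAI.*
- El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS.*
- Ilyas, A., Park, S. M., Engstrom, L., Leclerc, G. and Madry, A. (2022). Datamodels: Predicting predictions from training data. *ICML.*
- Koh, P. W., Ang, K.-S., Teo, H. and Liang, P. (2019). On the accuracy of influence functions for measuring group effects. *NeurIPS.*
- Koh, P. W. and Liang, P. (2017). Understanding black-box predictions via influence functions. *ICML.*
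- Koriyama, T., Patil, P., Du, J.-H., Tan, K. and Bellec, P. C. (2024). Precise asymptotics of bagging regularized M-estimators. arXiv preprint.
- Malzahn, D. and Opper, M. (2003). An approximate analytical approach to resampling averages. *JMLR.*
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization.* Kluwer.
- Obuchi, T. and Kabashima, Y. (2019). Semi-analytic resampling in Lasso. *JMLR.*
- O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.
- Opper, M. and Winther, O. (2001). Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling. *Phys. Rev. E.*
- Park, S. M., Georgiev, K., Ilyas, A., Leclerc, G. and Madry, A. (2023). TRAK: Attributing model behavior at scale. *ICML.*
- Patil, P., Du, J.-H. and Kuchibhotla, A. K. (2023). Bagging in overparameterized learning: Risk characterization and risk monotonization. *JMLR.*
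- Rahnama Rad, K. and Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *JRSS B.*
- Rubinstein, I. and Hopkins, S. B. (2025). On the accuracy of Newton step and influence function data attributions. arXiv preprint.
- Saunshi, N., Gupta, A., Braverman, M. and Arora, S. (2023). Understanding influence functions and datamodels via harmonic analysis. *ICLR.*
- Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
- Wang, J. T. and Jia, R. (2023). Data Banzhaf: A robust data valuation framework for machine learning. *AISTATS.*
- Zou, H., Auddy, A., Kwon, Y., Rahnama Rad, K. and Maleki, A. (2025). Certified data removal under high-dimensional settings. arXiv:2505.07640.

## Appendix A. Detailed proofs

The argument has five steps. A Newton step describes the insertion of one example (Section A.1). Held-out predictions are shown to be Gaussian under subsampling (Section A.2). This gives a covariance formula at every correlation $\rho$ (Section A.3). At $\rho=1$, the formula supplies nearly optimal primal and dual points for (3) (Section A.4). For general $\rho$, it is the recursion of the branching process (Section A.5).

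We work on the event $\|X\|\le C_X$. Extend (2) to $w\in[0,1]^n$, and put

$$u_j=x_j^\top\hat\beta,\quad a_j=-w_j\dot\ell_j(u_j),\quad d_j=w_j\ddot\ell_j(u_j),\quad Q=(\lambda I+X^\top\operatorname{diag}[d]X)^{-1}.$$

Stationarity gives $\lambda\hat\beta=X^\top a$ and $\partial\hat\beta/\partial w=-QX^\top\operatorname{diag}[\dot\ell_j(u_j)]$. Hence the vectors $\hat\beta,u,a,d$ are continuously differentiable and $C$-Lipschitz in $w$. Define

$$h_j=x_j^\top\hat\beta_{\setminus j},\quad g_j=Q_{\setminus j}x_j,\quad m_j=\mathbb E_wh_j,\quad v_j=\operatorname{Var}h_j,\quad\gamma_j=\mathbb E_wx_j^\top g_j\in[0,C].$$

Let $\psi_j(h)=-\dot\ell_j(u)$, where $u$ solves $u+\gamma_j\dot\ell_j(u)=h$. Then $\dot\psi_j(h)=-\ddot\ell_j(u)/(1+\gamma_j\ddot\ell_j(u))$, and $\psi_j,\dot\psi_j,\ddot\psi_j$ are bounded by $C$.

We use two conventions throughout.

- We write $A_j\approx B_j$ if $\Delta_j:=\mathbb E_w\|A_j-B_j\|^2=o_P(1)$ for a fixed $j$. The $\Delta_j$ are exchangeable, and in every use $\max_j\Delta_j=O_P(1)$. The relation is then equivalent to $\sum_j\Delta_j=o_P(n)$, as one sees by taking the expectation of $n^{-1}\sum_j\min(\Delta_j,1)$.
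- A statement about $(\mathcal D,x_0)$ also applies to the sample without example $j$, with $x_j$ as its test point.

### A.1 Inserting one example

Let $J(w)=[D_1\hat\beta,\dots,D_n\hat\beta]$. Its columns have norm at most $C$.

**Lemma A.1.** Let $r=X_{\setminus j}g_j$. Then

$$\|\hat\beta-\hat\beta_{\setminus j}-a_jg_j\|+\|(1+d_jx_j^\top g_j)Qx_j-g_j\|\le C\|r\|_4^2.\tag{4}$$

The square of the right side has expectation at most $C/n$ on the event $\|X\|\le C_X$. Moreover, $\mathbb E_w\|J\|^2$, $\|\operatorname{Cov}\hat\beta\|$ and $\max_jv_j$ are $O_P(1)$.

*Proof.* Let $F$ be the objective in (2) with $w_j=0$, so that $\nabla F(\hat\beta)=a_jx_j$. Taylor expansion gives

$$\nabla F(\hat\beta_{\setminus j}+a_jg_j)=a_jx_j+X_{\setminus j}^\top t,\qquad|t_k|\le Cr_k^2.$$

Strong convexity now bounds the first term of (4).

For $k\ne j$, this bound implies $|d_k-(d_k)_{\setminus j}|\le C|r_k|+C\|r\|_4^2$. Also,

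$$Q^{-1}g_j=(1+d_jx_j^\top g_j)x_j+\sum_{k\ne j}\big(d_k-(d_k)_{\setminus j}\big)r_kx_k.$$

Since $\|r\|\le C$, the sum has norm at most $C\|r\|_4^2$. This proves (4).

Condition on the other examples, on the event $\|X_{\setminus j}\|\le C_X$. Each $r_k$ is the inner product of $x_j$ with a fixed vector of norm at most $C$. B1 therefore gives $\mathbb E\|r\|_4^4\le C/n$.

The vector $r$ does not depend on $w_j$. Applying (4) to each column of $J$ yields

$$J=QX^\top\operatorname{diag}\big[a_j^+(1+d_jx_j^\top g_j)\big]+R,\qquad\mathbb E_w\|R\|_F^2=O_P(1).\tag{5}$$

The first term has bounded operator norm, so $\mathbb E_w\|J\|^2=O_P(1)$. Parseval's identity gives $\operatorname{Cov}\hat\beta\preceq\bar\alpha\,\mathbb E_wJJ^\top$. Finally, $|h_j-u_j|\le C$, so $v_j\le C+C\|\operatorname{Cov}\hat\beta\|$. ∎

### A.2 Gaussian behavior under subsampling

Call a matrix function $M(w,w')$ on $[0,1]^{2n}$, determined by $\mathcal D$, *tame* if it has the following properties. It is continuously differentiable with $\|M\|\le C$. Its derivative in any direction $z\in\mathbb R^{2n}$ is a sum of at most $C$ terms $A_1\operatorname{diag}[A_2z]A_3$. Here the $A_i$ are continuous matrix functions of $(w,w')$ with operator norm at most $C$, and $A_2$ has $n$ rows.

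Products and transposes of tame functions are tame. So are $X$, $Q$, and any diagonal matrix whose diagonal has bounded entries and is a continuously differentiable, $C$-Lipschitz vector.

**Lemma A.2.** If $M$ is tame and $(w,w')$ is $\rho$-correlated, then

$$\mathbb E_0\|\operatorname{Cov}(Mx_0)\|\le Cn^{-1/6},$$

uniformly in $\rho$.

*Proof.* Write $(w_i,w_i')$ as a step function, with at most three jumps, of a standard normal variable $\zeta_i$. The $\zeta_i$ are independent. Mollify this function at width $\varepsilon$. The resulting pair lies in $[0,1]^2$, is $C/\varepsilon$-Lipschitz in $\zeta_i$, and differs from the original with probability at most $C\varepsilon$.

Let $\tilde M$ be $M$ at the mollified weights. Tameness makes $M$ $C$-Lipschitz in Frobenius norm. Since $\|\Sigma\|\le C/n$,

$$\mathbb E_0\mathbb E_\zeta\|(M-\tilde M)x_0\|^2\le C\varepsilon.$$

For every unit vector $v$,

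$$\|\nabla_\zeta\,v^\top\tilde Mx_0\|\le\frac C\varepsilon\sum\|A_3x_0\|_\infty,$$

where the sum is over the terms of the derivative. The right side does not depend on $v$. By B1,

$$\mathbb E_0\|A_3x_0\|_\infty^2\le(\mathbb E_0\|A_3x_0\|_4^4)^{1/2}\le Cn^{-1/2}.$$

The Gaussian Poincaré inequality gives $\mathbb E_0\|\operatorname{Cov}(\tilde Mx_0)\|\le C\varepsilon^{-2}n^{-1/2}$. Take $\varepsilon=n^{-1/6}$. ∎

With $M=Q$ and $x_j$ as the test point, the lemma gives $\|\operatorname{Cov}g_j\|=o_P(1)$. Thus $x_j^\top g_j\approx\gamma_j$. By Cauchy–Schwarz, every scalar $\xi(w,w')$ with second moment $O_P(1)$ satisfies

$$\mathbb E_\rho[\xi g_j]\approx\mathbb E_\rho\xi\;\mathbb E_wg_j.\tag{6}$$

Put $\tilde d_j=d_j/(1+\gamma_jd_j)$. For binary $w$, the identities $a_j=w_j\psi_j(u_j-\gamma_ja_j)$ and $\tilde d_j=-w_j\dot\psi_j(u_j-\gamma_ja_j)$ hold exactly. Together with (4), they give

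$$u_j\approx h_j+\gamma_ja_j,\quad a_j\approx w_j\psi_j(h_j),\quad\tilde d_j\approx-w_j\dot\psi_j(h_j),\quad Qx_j\approx(1-\gamma_j\tilde d_j)g_j.\tag{7}$$

In particular, $a_j^+\approx\psi_j(h_j)$. By (5), the tame matrix

$$\tilde J=QX^\top\operatorname{diag}\big[(1+\gamma_jd_j)\,\psi_j(u_j-\gamma_ja_j)\big]$$

satisfies $\mathbb E_w\|J-\tilde J\|_F^2=o_P(n)$.

**Lemma A.3.** Let $h=f_{x_0}$, and fix $\rho\in[0,1]$.

(a) Uniformly over $\varphi$ with $|\dot\varphi|,|\ddot\varphi|\le1$,

$$\big\|\operatorname{Cov}_\rho(\varphi(h),\hat\beta)-\mathbb E_w\dot\varphi(h)\operatorname{Cov}_\rho(h,\hat\beta)\big\|=o_P(1).$$

(b) The law of $(h(w),h(w'))$ is within $o_P(1)$, in 2-Wasserstein distance, of the Gaussian law with the same mean and covariance.

*Proof.* Since $Dh=J^\top x_0$, B1 gives $\mathbb E_0\|Dh\|^2\le C$ and $\mathbb E_0\|Dh\|_4^4\le C/n$. Taylor expansion gives

$$\|D\varphi(h)-\dot\varphi(h)Dh\|\le\|Dh\|_4^2.\tag{8}$$

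Let $V=J(w')J(w)^\top x_0$, and define $\tilde V$ in the same way from $\tilde J$. Then

$$\mathbb E_0\|V-\tilde V\|\le\frac C{\sqrt n}\Big(\|J(w')\|\,\|(J-\tilde J)(w)\|_F+\|(J-\tilde J)(w')\|_F\Big).$$

By Cauchy–Schwarz, the $\mathbb E_t$-expectation of the right side is $o_P(1)$, uniformly in $t$. Lemma A.2 applies to $\tilde V$. Hence

$$\int_0^1\sup_{|\xi|\le1}\big\|\mathbb E_t[\xi V]-\mathbb E_t\xi\,\mathbb E_tV\big\|\,dt=o_P(1).\tag{9}$$

By (1), (8) and Lemma A.1,

$$\operatorname{Cov}_\rho(\varphi(h),\hat\beta)=\bar\alpha\int_0^\rho\mathbb E_t[\dot\varphi(h(w))V]\,dt+o_P(1).$$

Also $\operatorname{Cov}_\rho(h,\hat\beta)=\bar\alpha\int_0^\rho\mathbb E_tV\,dt$. Now (9) proves (a).

For (b), let $K(t)=\operatorname{Cov}_t(h,h)$. It is nondecreasing, $K(1)=O_P(1)$, and $\dot K(t)=\bar\alpha\,\mathbb E_tx_0^\top V$. B2 gives $\|x_0\|=O_P(1)$. Using (1), (8) and (9) for two test functions gives

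$$\operatorname{Cov}_\rho(\varphi_1(h),\varphi_2(h))=\int_0^\rho\mathbb E_t\big[\dot\varphi_1(h(w))\dot\varphi_2(h(w'))\big]\,dK(t)+o_P(1),$$

uniformly in $\rho$ and in the test functions.

Center $h$, and let $\Phi$ be its characteristic function. Take $\varphi_1(h)=e^{ish}$, $\varphi_2(h)=h$ and $\rho=1$. This gives $\dot\Phi(s)=-sK(1)\Phi(s)+o_P(1)$ uniformly on compact sets. Thus $\Phi(s)=e^{-K(1)s^2/2}+o_P(1)$.

With two exponentials, the joint characteristic function satisfies

$$\Phi_\rho(s,s')=\Phi(s)\Phi(s')-ss'\int_0^\rho\Phi_t(s,s')\,dK(t)+o_P(1).$$

Grönwall's inequality gives $\Phi_\rho(s,s')=\Phi(s)\Phi(s')e^{-ss'K(\rho)}+o_P(1)$ uniformly on compact sets. Along subsequences on which the covariance converges, Lévy's theorem gives weak convergence. The second moments match by construction, so the convergence also holds in 2-Wasserstein distance. ∎

### A.3 The covariance formula

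Define a Gaussian version of example $j$ by

$$a_j^\circ=\omega\,\psi_j(m_j+\sqrt{v_j}Z),\qquad\bar a_j=\mathsf Ea_j^\circ,\qquad\nu_j=-\alpha\,\mathsf E\dot\psi_j(m_j+\sqrt{v_j}Z)\ge0.$$

Gaussian integration by parts shows that the projection of $a_j^\circ$ onto $\mathcal H$ is

$$\eta_j=a_j^\circ-\bar a_j+\nu_j\sqrt{v_j}Z.$$

In particular, $\|\eta_j\|\le C$. Since $\gamma_j\nu_j\le\alpha$, the number $\tau_j=(1-\gamma_j\nu_j)^{-1}$ lies in $[1,(1-\alpha)^{-1}]$. Set

$$\bar d_j=\tau_j\nu_j,\qquad\bar Q=(\lambda I+X^\top\operatorname{diag}[\bar d]X)^{-1},\qquad q_j=\tau_j\bar Qx_j,\qquad\sigma_j=\sqrt{v_j}/\tau_j.$$

Note that $\tau_j=1+\gamma_j\bar d_j$. Finally, put $\Gamma_\rho=\operatorname{Cov}_\rho(\hat\beta,\hat\beta)$ and

$$T_j(\rho)=\frac{\operatorname{Cov}_\rho(h_j,h_j)}{v_j},\qquad s_j(\rho)=\sum_{\epsilon,r}\eta_j[\epsilon,r]^2\rho^\epsilon T_j(\rho)^r.$$

If $v_j=0$, take $T_j(\rho)=\rho$.

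**Lemma A.4.** For every fixed $\rho\in[0,1]$:

(a) $\mathbb E_wg_j\approx q_j$, and hence $x_j^\top q_j\approx\gamma_j$.

(b) $\|\Gamma_\rho-\sum_js_j(\rho)q_jq_j^\top\|_F=o_P(\sqrt n)$.

(c) $\sigma_j^2T_j(\rho)\approx\sum_{k\ne j}(x_j^\top q_k)^2s_k(\rho)$.

*Proof.* (a) By (7) and Lemma A.3(b), $\mathbb E_w\tilde d_j\approx\nu_j$. Then (6) and (7) give

$$\mathbb E_wQx_j\approx\tau_j^{-1}\mathbb E_wg_j,\qquad\mathbb E_w[d_jQ]x_j\approx\nu_j\mathbb E_wg_j.$$

So $\mathbb E_w[(\bar d_j-d_j)Q]x_j\approx0$. The resolvent identity

$$\mathbb E_wQ-\bar Q=\sum_j\mathbb E_w[(\bar d_j-d_j)Q]\,x_jx_j^\top\bar Q$$

and $\|X\bar Q\|\le C$ now give $\|\mathbb E_wQ-\bar Q\|_F=o_P(\sqrt n)$. Therefore $\mathbb E_wQx_j\approx\bar Qx_j$, which proves (a).

(b) Put $z_j=(a_j+\bar d_ju_j)/\tau_j$. Stationarity gives the exact identity $\hat\beta=\sum_jz_jq_j$. By (7),

$$z_j\approx\xi_j:=w_j\psi_j(h_j)+\nu_jh_j.$$

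Since $\|\operatorname{Cov}\hat\beta\|=O_P(1)$, this and (4) give

$$\operatorname{Cov}_\rho(z_j,\hat\beta)\approx\operatorname{Cov}_\rho(\xi_j,\hat\beta_{\setminus j})+\operatorname{Cov}_\rho(\xi_j,a_jg_j).$$

In the first term, averaging over $w_j$ replaces $\xi_j$ by $\varphi(h_j)$, where $\varphi(h)=\alpha\psi_j(h)+\nu_jh$. The definition of $\nu_j$ and Lemma A.3(b) give $\mathbb E_w\dot\varphi(h_j)\approx0$. Lemma A.3(a) is uniform in $\varphi$, so it applies although $\varphi$ depends on example $j$. It shows that the first term is $\approx0$. Taking the inner product with $x_j$ gives

$$\operatorname{Cov}_\rho(\xi_j,h_j)\approx0.\tag{10}$$

For the second term, (6), part (a), (7) and (10) give

$$\operatorname{Cov}_\rho(\xi_j,a_jg_j)\approx\operatorname{Cov}_\rho(\xi_j,a_j)\,q_j\approx\operatorname{Cov}_\rho(\xi_j,\xi_j)\,q_j.$$

The pair $(w_j,w_j')$ is independent of $(h_j(w),h_j(w'))$. Lemma A.3(b) and Mehler's formula therefore give $\operatorname{Cov}_\rho(\xi_j,\xi_j)\approx s_j(\rho)$.

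We have shown that $\operatorname{Cov}_\rho(z_j,\hat\beta)\approx s_j(\rho)q_j$. Part (b) follows because $\Gamma_\rho=\sum_jq_j\operatorname{Cov}_\rho(z_j,\hat\beta)^\top$ and $\|[q_1,\dots,q_n]\|\le C$.

(c) By (7), $u_j\approx h_j/\tau_j+\gamma_j\xi_j$. Using (10),

$$x_j^\top\Gamma_\rho x_j\approx\sigma_j^2T_j(\rho)+\gamma_j^2s_j(\rho).$$

Every matrix $M$ satisfies $\sum_j(x_j^\top Mx_j)^2\le C\|M\|_F^2$. So (b) also gives $x_j^\top\Gamma_\rho x_j\approx\sum_k(x_j^\top q_k)^2s_k(\rho)$. Subtract the term $k=j$ and use (a). ∎

### A.4 Identifying the solution of the program

Put

$$\beta=\mathbb E_w\hat\beta,\qquad b_j=\|\eta_j\|q_j,\qquad e_j=\eta_j/\|\eta_j\|,$$

with $e_j=\chi(\omega)$ if $\eta_j=0$. Let $U=XB$ and $U^*=XB^*$. Write $U_{j,-j}$ for row $j$ without its diagonal entry.

**Lemma A.5.**

$$\|\beta-\beta^*\|^2+\|B-B^*\|_F^2+\sum_j\|\eta_j\|^2\|e_j-e_j^*\|^2=o_P(n).$$

*Proof.* Let $u_j^\circ=m_j+\sqrt{v_j}Z+\gamma_ja_j^\circ$ and $\mu_j=\mathsf Eu_j^\circ$. Then

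$$a_j^\circ=-\omega\dot\ell_j(u_j^\circ),\qquad u_j^\circ=\mu_j+\sigma_jZ+\gamma_j\eta_j,\qquad a_j^\circ=\bar a_j-\bar d_j\sigma_jZ+\eta_j.$$

Equation (7), Lemma A.3(b) and Lemma A.4 at $\rho=1$ give

$$\mathbb E_wa_j\approx\bar a_j,\quad x_j^\top\beta\approx\mu_j,\quad U_{jj}\approx\gamma_j\|\eta_j\|,\quad\|U_{j,-j}\|\approx\sigma_j.\tag{11}$$

Both $\|\beta\|$ and $\|B\|_F$ are at most $C\sqrt n$.

*Upper bound.* Complete $(\beta,B)$ to a feasible point by using $\|U_{j,-j}\|$ as the Gaussian scale and $(x_j^\top q_j)\eta_j$ as $\delta_j$. The loss is Lipschitz. By (11) and Lemma A.4(a), the objective at this point is $\mathcal V+o_P(n)$, where

$$\mathcal V=\frac\lambda2(\|\beta\|^2+\|B\|_F^2)+\sum_j\mathsf E[\omega\ell_j(u_j^\circ)].$$

*A dual point.* Let $A^0=\operatorname{diag}[\tau_j\|\eta_j\|]-\operatorname{diag}[\bar d]U$. The definition of $q_j$ gives $X^\top A^0=\lambda B$.

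Define $A$ by $A_{jj}=\|\eta_j\|$, with $A_{j,-j}$ the projection of $A^0_{j,-j}$ onto the ball of radius $\bar d_j\sigma_j$. By (11), $\|A-A^0\|_F=o_P(\sqrt n)$. Since $\lambda\beta=X^\top\mathbb E_wa$, we obtain

$$\|X^\top\bar a-\lambda\beta\|+\|X^\top A-\lambda B\|_F=o_P(\sqrt n).\tag{12}$$

Using (11) again,

$$\begin{aligned}\sum_j\mathsf E[a_j^\circ u_j^\circ]&=\sum_j\big(\bar a_j\mu_j-\bar d_j\sigma_j^2+\gamma_j\|\eta_j\|^2\big)\\&=\bar a^\top X\beta+\langle A^0,U\rangle+o_P(n)=\lambda(\|\beta\|^2+\|B\|_F^2)+o_P(n).\end{aligned}\tag{13}$$

*Lower bound.* Feasibility of the starred point gives

$$\sum_j\mathsf E[a_j^\circ u_j^*]=\sum_j\big(\bar a_jx_j^\top\beta^*-\bar d_j\sigma_j\sigma_j^*+\mathsf E[\eta_j\delta_j^*]\big)\le\bar a^\top X\beta^*+\langle A,U^*\rangle.$$

Lemma B.2(c) gives

$$\omega\ell_j(u_j^*)\ge\omega\ell_j(u_j^\circ)-a_j^\circ(u_j^*-u_j^\circ)+\frac{(a_j^*-a_j^\circ)^2}{2C_\ell}.$$

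Take expectations, sum over $j$, complete the squares in $\beta^*$ and $B^*$, and use (12)–(13). The starred objective is then at least

$$\mathcal V-o_P(n)+\frac\lambda2\Big\|\beta^*-\frac{X^\top\bar a}\lambda\Big\|^2+\frac\lambda2\Big\|B^*-\frac{X^\top A}\lambda\Big\|_F^2+\frac1{2C_\ell}\sum_j\|a_j^*-a_j^\circ\|^2.$$

Comparison with the upper bound shows that the last three terms are $o_P(n)$. Projection is a contraction, and normalization gives $\|\eta_j\|\|e_j-e_j^*\|\le2\|a_j^\circ-a_j^*\|$. Together with (12), this proves the lemma. ∎

### A.5 Proofs of Theorems 3.1 and 3.2

Let $S_j(\rho)=\sum_{\epsilon,r}e_j[\epsilon,r]^2\rho^\epsilon T_j(\rho)^r$, so that $s_j=\|\eta_j\|^2S_j$.

A symmetric matrix $M$ of rank at most $n$ satisfies $\mathbb E_0|x_0^\top Mx_0|\le Cn^{-1/2}\|M\|_F$. The matrices in Lemma A.4(b) have their ranges in the span of the training features. Hence

$$\mathbb E_0\Big|\sum_{k\ge1}W_k(f_{x_0})\rho^k-\sum_j(x_0^\top b_j)^2S_j(\rho)\Big|=o_P(1).\tag{14}$$

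B1 and Lemma A.5 also give

$$\mathbb E_0(x_0^\top b_j)^2\le\frac Cn\|\eta_j\|^2,\qquad\mathbb E_0\sum_j\big|(x_0^\top b_j)^2-(x_0^\top b_j^*)^2\big|=o_P(1).\tag{15}$$

**Proof of Theorem 3.1.** By (4), (6), (7), Lemma A.3(b) and Lemma A.4(a),

$$\sqrt{\bar\alpha}\,\mathbb E_wD_j\hat\beta\approx\sqrt{\bar\alpha}\,\mathsf E\psi_j(m_j+\sqrt{v_j}Z)\,q_j=e_j[1,0]\,b_j.\tag{16}$$

Moreover,

$$\|e_j[1,0]b_j-e_j^*[1,0]b_j^*\|\le C\|\eta_j\|\|e_j-e_j^*\|+\|b_j-b_j^*\|.$$

Lemma A.5, Parseval's identity and $\|\Sigma\|\le C/n$ prove the first claim. For the second, use Lemma A.3(b). Lemma A.5 identifies the mean, and (14)–(15) at $\rho=1$ identify the variance. ∎

**Proof of Theorem 3.2.** Let $S_j^*(\rho)=\sum_{k<\infty}\mathbb P(N_j=k)\rho^k$. Let $T_j^*$ be the average of the $S_l^*$ under the child-type distribution of $j$. Then

$$S_j^*=\sum_{\epsilon,r}e_j^*[\epsilon,r]^2\rho^\epsilon(T_j^*)^r,\qquad\|U^*_{j,-j}\|^2\,T_j^*=\sum_{l\ne j}(U_{jl}^*)^2S_l^*.$$

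The series $S_j,T_j,S_j^*,T_j^*$ have nonnegative coefficients summing to at most one, and no constant term. For the starred series, this holds because every leaf is marked.

Write $|F|_k$ for the sum of the absolute coefficients of a series $F$ up to degree $k$. We show by induction that

$$\mathcal R_k:=\frac1n\sum_j\|\eta_j\|^2|S_j-S_j^*|_k=o_P(1).$$

Clearly $\mathcal R_0=0$. Since $e_j[0,1]=0$, every occurrence of $T_j$ in $S_j$ is multiplied by $\rho$ or by another $T_j$. Therefore

$$|S_j-S_j^*|_k\le2\|e_j-e_j^*\|+\Big(\sum_{\epsilon,r}r\,e_j[\epsilon,r]^2\Big)|T_j-T_j^*|_{k-1}.$$

Also, $\|\eta_j\|^2\sum_{\epsilon,r}r\,e_j[\epsilon,r]^2=\mathsf E(\partial_Z\eta_j)^2\le C\sigma_j^2$. With Lemma A.5, this gives

$$\mathcal R_k\le o_P(1)+\frac Cn\sum_j\sigma_j^2|T_j-T_j^*|_{k-1}.$$

Now decompose

$$\begin{aligned}\sigma_j^2(T_j-T_j^*)={}&\Big(\sigma_j^2T_j-\sum_{l\ne j}U_{jl}^2S_l\Big)+\sum_{l\ne j}U_{jl}^2(S_l-S_l^*)\\&+\sum_{l\ne j}\big(U_{jl}^2-(U_{jl}^*)^2\big)S_l^*+\big(\|U^*_{j,-j}\|^2-\sigma_j^2\big)T_j^*.\end{aligned}$$

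Apply $|\cdot|_{k-1}$ and average over $j$.

- The first term contributes $o_P(1)$, by Lemmas A.4(c) and B.1.
- The second contributes at most $C\mathcal R_{k-1}$, because $\sum_jU_{jl}^2\le C\|\eta_l\|^2$.
- The last two contribute $o_P(1)$, by (11), $\|U\|_F\le C\sqrt n$ and $\|U-U^*\|_F=o_P(\sqrt n)$.

Thus $\mathcal R_k\le C\mathcal R_{k-1}+o_P(1)$, which completes the induction. Equations (14)–(15) and Lemma B.1 now prove the theorem with the sum restricted to $k\le K$, for any fixed $K$.

For the remaining degrees,

$$\mathbb E_0\sum_kkW_k(f_{x_0})=\bar\alpha\,\mathbb E_0\mathbb E_w\|J^\top x_0\|^2\le C.$$

So the true weights above $K$ have average total at most $C/K$. By (14)–(15), $\sum_j(x_0^\top b_j^*)^2$ matches the total variance. The branching weights above $K$ therefore have average total at most $C/K+o_P(1)$. Let $K\to\infty$. ∎

### A.6 Proofs of the corollaries

**Proof of Corollary 3.3.** (a) Let $p_r$ be the Hermite coefficients of $\psi_j(m_j+\sqrt{v_j}Z)$. Put $P_j=\sum_rp_r^2$ and $\theta_j^\circ=p_0^2/P_j$, again with $0/0=1$. Then

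$$\eta_j[1,0]^2=\bar\alpha p_0^2,\qquad\|\eta_j\|^2=\alpha P_j-\alpha^2(p_0^2+p_1^2).$$

Since $p_0^2\le p_0^2+p_1^2\le P_j$,

$$\frac{(1-\alpha)\theta_j^\circ}{1-\alpha\theta_j^\circ}\le e_j[1,0]^2\le\theta_j^\circ.$$

By (16), $W_1(f_{x_0})=\sum_j(x_0^\top b_j)^2e_j[1,0]^2+o_P(1)$.

Equation (7) and Lemma A.3(b) give $\mathbb E_wa_j^+\approx p_0$ and $\mathbb E_w(a_j^+)^2\approx P_j$. Hence $P_j(\theta_j-\theta_j^\circ)\approx0$. Both bounds above are Lipschitz in $\theta_j^\circ$, and $\|\eta_j\|^2\le P_j$. So (15) lets us replace $\theta_j^\circ$ by $\theta_j$ and then $b_j$ by $b_j^*$.

(b) Let $f=f_{x_0}$ have mean $m$ and variance $v$. The claim is trivial if $v=0$. Otherwise, let $\phi_r$ be the Hermite coefficients of $\phi(m+\sqrt vZ)$. Lemma A.3(b) gives

$$\operatorname{Cov}_\rho(\phi\circ f,\phi\circ f)=\sum_{r\ge1}\phi_r^2\big(\operatorname{Cov}_\rho(f,f)/v\big)^r+o_P(1).$$

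By Lemma B.1, $W_1(\phi\circ f)=\phi_1^2W_1(f)/v+o_P(1)$. Taking $\rho=1$ gives $\phi_1^2\le\operatorname{Var}(\phi\circ f)+o_P(1)$. ∎

**Proof of Corollary 3.4.** Put $K(\rho)=\operatorname{tr}(\Sigma\Gamma_\rho)=\sum_{k\ge1}\bar W_k\rho^k$, where $\bar W_k=\mathbb E_0W_k(f_{x_0})$.

*Step 1: losses satisfying A1–A2.* Apply B3 to $x_j$ with each of the matrices

$$\mathbb E_wQ_{\setminus j},\qquad(\mathbb E_wQ_{\setminus j})\,n\Sigma\,(\mathbb E_wQ_{\setminus j}),\qquad\operatorname{Cov}_\rho(\hat\beta_{\setminus j},\hat\beta_{\setminus j}).$$

They are independent of $x_j$ and have norm $O_P(1)$. Dropping the subscript $\setminus j$ changes each resulting trace by $O_P(n^{-1/2})$. Indeed, $Q-Q_{\setminus j}$ has bounded Frobenius norm and range in the span of the features, and $\|\hat\beta-\hat\beta_{\setminus j}\|\le C$.

Put $\gamma=\operatorname{tr}(\Sigma\,\mathbb E_wQ)$ and $\kappa=n\operatorname{tr}[(\Sigma\,\mathbb E_wQ)^2]$. With Lemma A.4(a), we get

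$$\gamma_j\approx\gamma,\qquad nq_j^\top\Sigma q_j\approx\kappa,\qquad v_jT_j(\rho)\approx K(\rho).$$

Equation (14) and the definition of the out-of-bag errors then give

$$K(\rho)=\frac\kappa n\sum_js_j(\rho)+o_P(1),\qquad\mathrm{Err}_1=\mathrm{Err}_\infty+K(1)+o_P(1).\tag{17}$$

*Step 2: truncating the squared loss.* Choose a smooth even function $\ell^0$ that equals $t^2/2$ on $[-1,1]$, with $\ddot\ell^0$ compactly supported and valued in $[0,1]$. For fixed $L\ge1$, the loss $L^2\ell^0((y-u)/L)$ satisfies A1–A2. Its derivative differs from $u-y$ by at most $(u-y)^2/L$. The constants below do not depend on $L$.

For both losses, comparison with $\beta=0$ gives $\lambda\|\hat\beta\|^2\le\sum_jw_jy_j^2$. Hence B1 gives $\mathbb E(y_j-h_j)^4\le C$. For the squared loss, the Sherman–Morrison formula gives $|y_j-u_j|\le|y_j-h_j|$.

By strong convexity, the expected squared distance between the two estimators is at most $Cn/L^2$ on the event $\|X\|\le C_X$. The same holds with example $j$ left out. So $K(\rho)$, $\mathrm{Err}_1$ and $\mathrm{Err}_\infty$ differ between the two losses by $O_P(1/L)$.

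For the truncated loss, $\psi_j$ is 1-Lipschitz and equals $(y_j-h)/(1+\gamma_j)$ when $|y_j-h|\le L$. Everywhere, the two functions differ by at most $2(y_j-h)^2/L$. With $M_j=(y_j-m_j)^2+v_j$, it follows that

$$\Big|s_j(\rho)-\bar\alpha\rho\,\frac{(y_j-m_j)^2+v_jT_j(\rho)}{(1+\gamma_j)^2}\Big|\le\frac{CM_j^{3/2}}L.$$

Since $\mathbb EM_j^2\le C$, equation (17) yields, for either loss,

$$K(\rho)=\kappa'\rho\,\big(\mathrm{Err}_\infty+K(\rho)\big)+O_P(1/L)+o_P(1),\qquad\kappa'=\frac{\bar\alpha\kappa}{(1+\gamma)^2}.\tag{18}$$

Here $c\le\kappa'\le C$ with probability tending to one. This uses the bounds on $\gamma_j$ and $q_j$, together with $Q\succeq cI$ and $n\operatorname{tr}\Sigma^2\ge c$.

*Step 3: conclusion.* Eliminate $\kappa'$ using (18) at $\rho=1$, and let $L\to\infty$. For the squared loss, this gives

$$K(\rho)\,\mathrm{Err}_1=\rho K(1)\big(\mathrm{Err}_\infty+K(\rho)\big)+o_P(1).$$

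It also gives $K(1)=\mathrm{Err}_1-\mathrm{Err}_\infty+o_P(1)$ and $K(1)\ge c\,\mathrm{Err}_1-o_P(1)$.

The training residual on a subset $S$ is $(I+X_SX_S^\top/\lambda)^{-1}y_S$. Hence $\mathrm{Err}_1\ge c\|y\|^2/n$, which is bounded away from zero with probability tending to one. The same is then true of $K(1)$ and $1-\theta$.

Finally, Lemma B.1 gives $\bar W_1=\theta K(1)+o_P(1)$ and $\bar W_k=(1-\theta)\bar W_{k-1}+o_P(1)$ for $k\ge2$. ∎

## Appendix B. Technical lemmas

**Lemma B.1 (Coefficients from values).** For every $k\ge1$ and $\varepsilon>0$, there are points $\rho_0,\dots,\rho_k\in[0,1]$ and a constant $C_{k,\varepsilon}$ such that every series $F(\rho)=\sum_iF_i\rho^i$ with summable coefficients satisfies

$$\sum_{i\le k}|F_i|\le\varepsilon\sum_i|F_i|+C_{k,\varepsilon}\sum_{i\le k}|F(\rho_i)|.$$

*Proof.* Take $\rho_i=it$ with $t\le1/k$. At these points, $F$ differs from its degree-$k$ truncation by at most $(kt)^{k+1}\sum_i|F_i|$. By Lagrange interpolation, the absolute coefficients of the truncation sum to at most $C_kt^{-k}$ times its largest absolute value at these points. Choose $t$ so that $C_kk^{k+1}t\le\varepsilon$. ∎

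### B.1 Adopted lemmas

**Lemma B.2.** Parts (a) and (b) are standard Gaussian facts (O'Donnell, 2014, Chapter 11). Part (c) is in Nesterov (2004, Theorem 2.1.5).

(a) *Gaussian Poincaré inequality.* If $\zeta$ is a standard normal vector and $F$ is Lipschitz, then $\operatorname{Var}F(\zeta)\le\mathbb E\|\nabla F(\zeta)\|^2$.

(b) *Mehler's formula.* If $Z,Z'$ are jointly Gaussian and standard, with correlation $t$, then $\mathbb E[H_r(Z)H_s(Z')]=t^r\mathbf 1\{r=s\}$. Also, a Lipschitz function $\varphi$ with Hermite coefficients $\varphi_r$ satisfies $\mathbb E\dot\varphi(Z)^2=\sum_rr\varphi_r^2$.

(c) If $\ell$ is convex with $\ddot\ell\le C_\ell$, then for all $u,u'$,

$$\ell(u')\ge\ell(u)+\dot\ell(u)(u'-u)+\frac{(\dot\ell(u')-\dot\ell(u))^2}{2C_\ell}.$$
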